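# CarryClip: Strong Byzantine Resilience without Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce CarryClip, a gradient aggregation rule that is strongly Byzantine-resilient at every step and becomes as fast as averaging when nobody attacks. With $n$ workers and a budget of $f$ faults, AggregaThor (Damaskinos et al., 2019) requires $n\ge4f+3$ and is stated to run at $\sqrt{(n-2f-2)/n}$ times the speed of averaging. CarryClip requires $n\ge2f+1$ and has the smallest possible robustness coefficient. For $n\ge4$, it also matches the non-convex guarantee of averaging up to a factor $1+O((L\gamma)^{1/6})$, where $L$ is the smoothness constant and $\gamma$ the learning rate. The hidden constant is independent of $n$, $f$ and the dimension. On strongly convex problems, the ratio of the actual errors tends to 1.

These statements hold once the mini-batch size exceeds a constant times $\rho^2f/n$, where $\rho$ is the standardized third moment of the noise. With growing mini-batches, the speed ratio tends to 1 for all noise with bounded third moments. We show that the mini-batch threshold is tight up to a constant, and that no memoryless, translation-equivariant robust rule can remove the slowdown.

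## 1 Introduction

Distributed training lets a parameter server combine gradients from many workers. Averaging them reduces the noise, but lets a single *Byzantine* worker dictate the update. Robust *gradient aggregation rules* (GARs) remove this danger (Blanchard et al., 2017). Since the defense stays on even when nobody attacks, its cost in attack-free runs matters.

Damaskinos et al. (2019) study this cost. Their theorems state that Multi-Krum is weakly resilient with slowdown $\Omega(\sqrt{(n-f-2)/n})$, and that its composition with Bulyan, called AggregaThor, is strongly resilient with slowdown $\Omega(\sqrt{(n-2f-2)/n})$. Later work suggests that some loss is inherent. Every robust GAR is far from the average on some attack-free input (Yang et al., 2025), and the general analysis of robust SGD leaves an error floor (Ruan et al., 2026).

We show that these per-step losses need not accumulate. CarryClip outputs the admissible vector closest to the average, and carries the remainder to later steps. Whatever is carried, the output stays admissible, so the memory cannot weaken resilience. Our main technical result is that, without attacks, even the tightest feasible robustness constraint leaves enough room to pay the remainder back.

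| | Multi-Krum | AggregaThor | CarryClip |
|---|---|---|---|
| Resilience | weak | strong | strong |
| Workers | $2f+3$ | $4f+3$ | $2f+1$ |
| Constant in the variance condition | $\ge\sqrt{2(n-f)}$ | $\ge\sqrt{2(n-f)}$ | $\sqrt{f/(n-2f)}$ |
| Slowdown (1 is best) | stated: $\sqrt{\frac{n-f-2}{n}}$ | stated: $\sqrt{\frac{n-2f-2}{n}}$ | $1-o(1)$ (Theorem 2) |
| Time per step | $O(n^2d)$ | $O(n^2d)$ | $O(dn\log n)$ |

Definitions are in §2, the rule in §3 and its guarantees in §4. We discuss earlier work in §5 and limitations in §6. The supplement contains the proofs of the three theorems.

## 2 Background and Preliminaries

### 2.1 Stochastic Gradient Descent

The goal is to minimize $Q:\mathbb R^d\to\mathbb R$ from sample gradients $G(x,\xi)$ with $\mathbb EG(x,\xi)=\nabla Q(x)$. At step $t$, a correct worker $i$ sends the mean $V_i$ of $b$ fresh independent sample gradients at $x_t$. The GAR outputs $F_t$, and
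$$x_{t+1}=x_t-\gamma_tF_t .$$
We write $g_t=\nabla Q(x_t)$, $\bar V_t$ for the average of all $n$ messages, and $V^j\in\mathbb R^n$ for the list of their $j$-th coordinates.

### 2.2 Byzantine Resilience

Throughout, $1\le f<n/2$ and
$$h=n-f,\qquad \phi=\frac fn,\qquad \eta=\sqrt{\frac f{n-2f}} .$$
For $v\in\mathbb R^n$ and a nonempty $S\subseteq[n]$, let $\bar v_S$ be the mean of $(v_i)_{i\in S}$ and let $s_S(v)^2=\frac1{|S|}\sum_{i\in S}(v_i-\bar v_S)^2$. We drop the subscript when $S=[n]$.

**Weak Byzantine resilience.** This asks that $\nabla Q(x_t)\to0$ almost surely despite $f$ Byzantine workers. It is usually derived from *$(\alpha,f)$-resilience* (Blanchard et al., 2017). That property requires $\langle\mathbb EF,g\rangle\ge(1-\sin\alpha)\|g\|^2>0$, and that the moments of $\|F\|$ of orders 2, 3 and 4 be controlled by those of a correct message.

**Strong Byzantine resilience.** This also asks that $\mathbb E|F_j-V_{i,j}|=O(1/\sqrt d)$ for every coordinate $j$ and some correct $i$ (El Mhamdi et al., 2018; Damaskinos et al., 2019). The scale is such that each coordinate of a correct message has standard deviation $O(1/\sqrt d)$.

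We enforce a deterministic property that implies both.

**Definition 1.** A GAR, possibly randomized and with memory, is *coordinate-wise $\kappa$-robust* if, at every step and for all inputs,
$$|F_j-\bar v_S|\le\sqrt\kappa\,s_S(v)\qquad\text{for all } j \text{ and all } |S|=h,\quad\text{where } v=V^j. \tag{1}$$

Summing the squares over $j$ gives the $(f,\kappa)$-robustness of Allouah et al. (2023), who prove that it forces $\kappa\ge\eta^2$.

### 2.3 Slowdown

The *slowdown* is the root-mean-square error of averaging divided by that of the GAR, with the same parameters and no Byzantine worker. For example, averaging $m$ fixed workers has stationary slowdown $\sqrt{m/n}$ on the loss $\frac12(x-\xi)^2$. For non-convex problems we compare with the classical guarantee for averaging, including its constant.

Let $\sigma_j(x)$ and $\tau_j(x)$ be the $L^2$ and $L^3$ norms of $G_j(x,\xi)-\partial_jQ(x)$. Put
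$$\sigma_j=\sup_x\sigma_j(x),\quad \tau_j=\sup_x\tau_j(x),\quad \sigma^2=\sum_j\sigma_j^2,\quad \tau^2=\sum_j\tau_j^2,\quad \rho=\sup_{x,j}\frac{\tau_j(x)^3}{\sigma_j(x)^3},$$
with $0/0=1$. We allow $\rho=\infty$. We assume neither symmetric noise nor independent coordinates.

## 3 Design of CarryClip

### 3.1 Threat model and parameter server

The server is correct. Before each step, the adversary picks up to $f$ workers, and this set may change over time. It then sees all correct messages and the server's memory, and chooses the messages of those workers freely.

### 3.2 Aggregation rule

The values allowed by (1) with $\kappa=\eta^2$ form the interval $[\ell(v),u(v)]$, where
$$\ell(v)=\max_{|S|=h}\big(\bar v_S-\eta s_S(v)\big),\qquad u(v)=\min_{|S|=h}\big(\bar v_S+\eta s_S(v)\big).$$
This interval is nonempty by Lemma 1. CarryClip stores one vector $e_t$, the *carry*, with $e_0=0$. Given a decay $\theta\in(0,1)$, it computes
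$$
\begin{aligned}
F_{t,j}&=\text{the projection of }\bar V_{t,j}+(1-\theta)e_{t,j}\text{ onto }[\ell(V^j),u(V^j)],\\
e_{t+1}&=\bar V_t+(1-\theta)e_t-F_t .
\end{aligned}\tag{2}
$$
The rule uses no noise bound and no worker identities.

### 3.3 Cost

For each $S$,
$$\bar v_S+\eta s_S(v)=\inf_{c\in\mathbb R,\;w>0}\ \frac1h\sum_{i\in S}\Big(v_i+\eta\frac{(v_i-c)^2}{2w}+\eta\frac w2\Big).$$
For fixed $c$ and $w$, the summand is a convex quadratic in $v_i$. The best $S$ therefore consists of $h$ consecutive values in sorted order. So $u(v)$, and likewise $\ell(v)=-u(-v)$, is found among $f+1$ windows by sorting and prefix sums. One step takes $O(dn\log n)$ arithmetic operations.

## 4 Analysis of CarryClip

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\mathbb E_t$ for expectation given the past and the current Byzantine set.

### 4.1 Byzantine Environment

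**Theorem 1 (Byzantine resilience).** *Let $n\ge2f+1$. CarryClip is coordinate-wise $\eta^2$-robust. Let $\varsigma_j(x)=\sigma_j(x)/\sqrt b$ and $\varsigma(x)^2=\sum_j\varsigma_j(x)^2$.*

**(i)** *For every correct worker $i$, every coordinate $j$ and every $p\ge2$,*
$$\|\mathbb E_tF_t-g_t\|\le\eta\varsigma(x_t),\qquad \mathbb E_t\|F_t\|^p\le(1+\eta^2)^{p/2}\,\mathbb E_t\|V_i\|^p,$$
$$\mathbb E_t|F_{t,j}-V_{i,j}|\le(1+\eta)\varsigma_j(x_t).$$
*The first two bounds give $(\alpha,f)$-resilience with $\sin\alpha=\eta\varsigma(x_t)/\|g_t\|$ whenever this ratio is below 1. The third is the bound required for strong resilience.*

**(ii)** *Suppose that:*

- *$Q\ge0$ is $C^3$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$;*
- *a correct message at $x$ satisfies $\mathbb E\|V_i\|^p\le A_p+B_p\|x\|^p$ for $p=2,3,4$;*
- *for some $\alpha\in[0,\pi/2)$, $\ \eta\varsigma(x)\le\|\nabla Q(x)\|\sin\alpha$ for all $x$;*
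- *for some $H\ge0$ and $\beta\in[0,\pi/2-\alpha)$, $\ \langle x,\nabla Q(x)\rangle\ge\|x\|\|\nabla Q(x)\|\cos\beta$ whenever $\|x\|^2\ge H$.*

*Then $\nabla Q(x_t)\to0$ almost surely.*

The hypotheses of (ii) follow from those of Lemma 2 of Damaskinos et al., whose constant $\eta(n,f)$ exceeds $\eta$. In their experimental setting ($n=19$, $f=4$), the constant falls from more than $8$ to about $0.6$.

### 4.2 Non-Byzantine Environment

Suppose that $\nabla Q$ is $L$-Lipschitz and $\Delta=Q(x_0)-\inf Q<\infty$. Use a constant learning rate $\gamma$, and set $\theta=L\gamma\le1/2$. The classical analysis (Ghadimi & Lan, 2013) bounds $\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$ for averaging by
$$R_{\rm avg}^2=\frac1{1-\theta/2}\Big(\frac\Delta{\gamma T}+\frac{\theta\sigma^2}{2nb}\Big).$$
Our main result is the following.

**Theorem 2 (No slowdown).** *There are absolute constants $C_0,C$ with the following property. Let $n\ge\max(4,2f+1)$, let $\tau<\infty$, and let all workers be correct. Put $\chi=0$ if $b\ge C_0\rho^2f/n$ and $\chi=1$ otherwise, and let*
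$$\varepsilon=\frac{\sigma\,\theta^{2/3}}{\sqrt{nb}}+\chi\,\tau\Big(\frac f{nb}\Big)^{2/3}.$$

**(i)** *For every $T\ge1$, CarryClip satisfies*
$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla Q(x_t)\|^2\Big)^{1/2}\le R_{\rm avg}+C\varepsilon .$$
*If $\chi=0$, the right side is at most $(1+2C\theta^{1/6})R_{\rm avg}$.*

**(ii)** *Suppose also that $Q$ is $\mu$-strongly convex with minimizer $x^*$, that $\mathbb E\|G(x,\xi)-G(y,\xi)\|^2\le L^2\|x-y\|^2$, and that $\gamma\le\mu/L^2$. Let $y_t$ be the iterates of averaging, run from $x_0$ on the same samples. Then*
$$\sup_t\|x_t-y_t\|_{L^2}\le C\varepsilon/\mu .$$
*If $\sigma_*^2=\mathbb E\|G(x^*,\xi)\|^2>0$, then for all $t\ge1/\theta$,*
$$\left|\frac{\|x_t-x^*\|_{L^2}}{\|y_t-x^*\|_{L^2}}-1\right|\le C\,\frac L\mu\,\frac{\varepsilon}{\sigma_*}\sqrt{\frac{nb}\theta}.$$
*If $\chi=0$, the right side equals $C\frac{L\sigma}{\mu\sigma_*}\theta^{1/6}$.*

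When $f\le n/(C_0\rho^2)$, a single sample per worker already gives $\chi=0$.

**Arbitrary noise.** No bound on $\rho$ is needed if the mini-batch may grow. In (ii), the ratio tends to 1 whenever $\theta\to0$ and $b\theta^3\to\infty$. In (i), with $\Delta,\sigma>0$, take $b=\lceil T^{2/3}\rceil$ and $\gamma=\sqrt{2\Delta nb/(L\sigma^2T)}$. Each worker then uses $N=bT$ samples, and $\varepsilon=O(N^{-4/15})$ for a fixed problem. The bound becomes
$$(1+o(1))\Big(\frac{2L\Delta\sigma^2}{nN}\Big)^{1/4}.$$
This is the optimized classical bound for averaging with the same number of samples, with the same leading constant.

### 4.3 What cannot be improved

**Theorem 3 (Lower bounds).** *Let $d=1$, let the loss be $\frac12(x-\xi)^2$, let $x_0=0$, and let all workers be correct. Consider a coordinate-wise $k^2\eta^2$-robust GAR, where $k\ge1$.*

**(i)** *For every $b$ there is a law of $\xi$, with $\tau>0$ and $b\ge\rho^2f/(30kn)$, such that*
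$$|\mathbb Ex_t-x^*|\ge\frac\tau2\Big(\frac f{30knb}\Big)^{2/3}\quad\text{for all }t.$$
*This holds for every deterministic sequence $\gamma_t\in[0,1]$, whatever memory or randomness the GAR uses.*

**(ii)** *Suppose that the GAR is a fixed translation-equivariant function of the current messages, and that $\gamma\in(0,1]$ is constant. For every $b$ and all but finitely many $p$, if $\xi\sim\mathrm{Bernoulli}(p)$ then $\mathbb Ex_t$ converges to a point other than $x^*$, which does not depend on $\gamma$. If $\xi\sim\mathcal N(0,1)$, the stationary slowdown is at most a constant below 1 that depends only on $n,f,k$.*

Part (i) shows that both the mini-batch threshold and the second term of $\varepsilon$ have the right order. Part (ii) shows the need for memory. It also explains the condition $n\ge4$: for $n=3$ and $f=1$, the interval $[\ell,u]$ reduces to the median.

Part (ii) applies to Multi-Krum with ties broken by index. Indeed, let the inputs in $S$ have diameter $\delta\le\sqrt{2h}\,s_S$. Each of them has score at most $n\delta^2$, hence so does each selected input. A selected input has one of its $n-f-2>f$ neighbors in $S$. The output is thus within $(\sqrt n+1)\delta$ of $\bar v_S$, which gives (1) with a finite $\kappa$.

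The slowdown argument of Damaskinos et al. treats the selected gradients as independent and unbiased. By (ii), selection can bias them, and the slowdown in the sense of §2.3 then tends to 0 as $\gamma\to0$. This does not contradict their convergence statement, whose variance condition excludes these examples.

## 5 Related Work

Blanchard et al. (2017) introduced Krum and Multi-Krum, and El Mhamdi et al. (2018) introduced Bulyan. Bareilles et al. (2026) bound the robustness coefficient of Multi-Krum from above and below. Yin et al. (2018) analyze the coordinate-wise median under a third-moment condition like ours.

The closest work on the attack-free cost is that of Yang et al. (2025). They show that the squared distance of any robust GAR from the average reaches $f/(n-f)$ times the input variance in the worst case. Ruan et al. (2026) treat stochastic gradients and obtain an error floor of order $\kappa\sigma^2$, attained by some robust rules. Theorem 2 shows that, with identically distributed workers, a rule with memory can avoid this floor without relaxing robustness.

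Other defenses also use history. Worker momentum (Karimireddy et al., 2021; Allouah et al., 2023) removes the floor. Its bounds contain a variance term of order $(1/n+\kappa)\sigma^2$ in place of $\sigma^2/n$, and its per-step guarantee concerns momenta. The filters of Alistarh et al. (2018) and Allen-Zhu et al. (2021) keep all correct workers with high probability, so they also match averaging without attacks. They need a known almost-sure or sub-Gaussian noise bound and stable identities, and they do not give coordinate-wise resilience. Both families have an advantage over CarryClip: against a fixed Byzantine set, they converge without a variance-to-norm condition.

The carry is a form of error feedback (Seide et al., 2014). We borrow its virtual-iterate analysis (Stich et al., 2018) and the use of a decay (Wu et al., 2018). Error feedback has been used to remove the bias of norm clipping (Khirirat et al., 2023; Zhang et al., 2024), and on the workers' side of Byzantine-robust methods (Islamov et al., 2026). We bound the carry through the queueing recursion of Lindley (1952). Comparing two large subsets through their intersection, as in Lemma 1, is also standard (Steinhardt et al., 2018). Our contribution is to feed back the error of the robustness constraint itself, to prove that this error drains uniformly in $n$ and $f$, and to determine the mini-batch size that this requires.

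## 6 Concluding Remarks

Strong resilience at every step is compatible with the asymptotic speed of averaging. The result is theoretical: we ran no experiments, and our absolute constants are large and not optimized. The speed guarantee covers only attack-free runs. An attacker can load the carry and hold the output at an end of its interval for many steps, although Theorem 1 still applies. Fast recovery from such transient attacks remains open.

## References

Alistarh, D., Allen-Zhu, Z., and Li, J. Byzantine stochastic gradient descent. In *NeurIPS*, 2018.

Allen-Zhu, Z., Ebrahimian, F., Li, J., and Alistarh, D. Byzantine-resilient non-convex stochastic gradient descent. In *ICLR*, 2021.

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In *AISTATS*, 2023.

Bareilles, G., Bouaziz, W., Fageot, J., and El-Mhamdi, E.-M. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.

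Blanchard, P., El Mhamdi, E. M., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. In *NeurIPS*, 2017.

Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

Damaskinos, G., El Mhamdi, E. M., Guerraoui, R., Guirguis, A., and Rouault, S. AggregaThor: Byzantine machine learning via robust gradient aggregation. In *SysML*, 2019.

El Mhamdi, E. M., Guerraoui, R., and Rouault, S. The hidden vulnerability of distributed learning in Byzantium. In *ICML*, 2018.

Feller, W. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.

Islamov, R., Malinovsky, G., Gaponov, A., Lucchi, A., Richtárik, P., and Gorbunov, E. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472, 2026.

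Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

Khirirat, S., et al. Clip21: Error feedback for gradient clipping. arXiv preprint, 2023.

Lindley, D. V. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48, 1952.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

Ruan, B., Wang, X., and Liu, Y.-F. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

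Stich, S. U., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. In *NeurIPS*, 2018.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

Wu, J., Huang, W., Huang, J., and Zhang, T. Error compensated quantized SGD and its applications to large-scale distributed optimization. In *ICML*, 2018.

Yang, Y.-R., Shi, C.-W., and Li, W.-J. On the tension between Byzantine robustness and no-attack accuracy in distributed learning. In *ICML*, 2025.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Byzantine-robust distributed learning: Towards optimal statistical rates. In *ICML*, 2018.

Zhang, X., Bu, Z., Wu, Z. S., and Hong, M. Differentially private SGD without clipping bias: An error-feedback approach. In *ICLR*, 2024.

---

# Supplementary Proofs: CarryClip Byzantine Resilience and Convergence Speed

## A Theoretical Context

We use four classical results.

- **Robbins & Siegmund (1971).** Let $X_t,a_t,b_t,c_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le(1+a_t)X_t+b_t-c_t$ and $\sum(a_t+b_t)<\infty$ almost surely. Then, almost surely, $X_t$ has a finite limit and $\sum c_t<\infty$.
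- **Burkholder (1973).** Martingale differences $d_i$ satisfy $\|\sum d_i\|_{L^3}\le C\|(\sum d_i^2)^{1/2}\|_{L^3}$.
- **Berry–Esseen (Feller, 1971).** The normalized sum of $b$ i.i.d. variables with mean 0, variance 1 and third absolute moment $\rho'$ is within Kolmogorov distance $3\rho'/\sqrt b$ of $\mathcal N(0,1)$.
- **Villani (2009, Theorem 6.9).** Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance $\mathcal W_2$.

**The room above the average.** Define $D(v)=u(v)-\bar v$. Then $\bar v-\ell(v)=D(-v)$, and $D$ is translation-invariant and positively homogeneous. Let $M_p(v)=(\frac1n\sum_i|v_i|^p)^{1/p}$.

If $S$ is partitioned into nonempty sets $I$ and $J$, the variance decomposition reads
$$s_S^2=\frac{|I|}{|J|}(\bar v_S-\bar v_I)^2+\frac{|I|s_I^2+|J|s_J^2}{|S|}. \tag{3}$$
Let $|S|=h$. Applying (3) to $[n]=S\cup S^c$ gives $|\bar v_S-\bar v|\le\sqrt{f/h}\,s(v)\le\eta s(v)$ and $s_S(v)\le\sqrt2\,s(v)$. Since $s_S$ is a seminorm,
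$$|D(v)-D(v')|\le3\eta\,s(v-v')\le3\eta\,M_2(v-v'). \tag{4}$$
Moreover, $\bar v_S-\bar v=\frac fh(\bar v-\bar v_{S^c})$, with $f/h\le2\phi$ and $|\bar v_{S^c}|\le\phi^{-1/3}M_3(v)$. Each coefficient of this linear form is at most $1/n$ in absolute value. Hence
$$|\bar v_S-\bar v|\le\min\Big\{M_1(v),\ 4\phi^{2/3}M_3(v),\ 4\phi\max_i|v_i|\Big\}. \tag{5}$$

**Moment bounds.** Let $W_1,\dots,W_n$ be i.i.d. with mean 0, variance 1 and $\mathbb E|W_i|^3=r$. By independence,
$$\mathbb E\Big(\sum_iW_i^2\Big)^{3/2}\le\sum_i\mathbb E\,W_i^2\Big(|W_i|+\big(\textstyle\sum_{l\ne i}W_l^2\big)^{1/2}\Big)\le nr+n^{3/2}.$$
Equivalently,
$$\mathbb EM_2(W)^3\le1+r/\sqrt n. \tag{6}$$
If $\Psi$ is $\Lambda$-Lipschitz for the $\ell^1$ norm, the $i$-th Doob martingale difference of $\Psi(W)$ is at most $\Lambda(|W_i|+1)$ in absolute value. Burkholder's inequality and (6) give
$$\|\Psi(W)-\mathbb E\Psi(W)\|_{L^3}\le C\Lambda\sqrt n\,(1+r/\sqrt n)^{1/3}. \tag{7}$$
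This holds for any number of variables. In particular, if $W_i$ is the normalized sum of $b$ i.i.d. standardized variables with third absolute moment $\rho'$, then for an absolute $C_1$,
$$r\le C_1(1+\rho'/\sqrt b). \tag{8}$$

## B CarryClip: Weak and Strong Byzantine Resilience

**Proof of Theorem 1.** We first check that the rule is well defined. The quantitative part of the lemma is used in §C.

**Lemma 1.** *For all $v$, $\ell(v)\le u(v)$. If $s(v)>0$ and $w=\min_{|A|\ge h/2}s_A(v)$, then*
$$u(v)-\ell(v)\ge\frac{\eta w^2}{3s(v)}.$$

*Proof.* The case $s(v)=0$ is immediate. Take $S,S'$ of size $h$, and put $I=S\cap S'$ and $J=S\setminus S'$. Then $|I|\ge n-2f$ and $|J|\le f$, and one of $I,J$ has at least $h/2$ elements. By (3),
$$|\bar v_S-\bar v_I|\le\eta\sqrt{s_S^2-w^2/2}\le\eta\Big(s_S-\frac{w^2}{6s(v)}\Big).$$
The first inequality also holds when $J$ is empty, because $w\le s_S$. The second uses $\sqrt{a^2-y}\le a-y/(2a)$ and $s_S\le\sqrt2\,s(v)$, and is trivial when $s_S=0$. Adding the same bound for $S'$ gives
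$$(\bar v_{S'}+\eta s_{S'})-(\bar v_S-\eta s_S)\ge\frac{\eta w^2}{3s(v)}.$$
Minimize over $S$ and $S'$. ∎

Thus (1) holds with $\kappa=\eta^2$ for every value of the carry.

**Proof of (i).** Fix a set $S$ of $h$ correct workers containing $i$. Let $\bar V_S$ be their mean and $\Sigma^2=\frac1h\sum_{l\in S}\|V_l-\bar V_S\|^2$. By (1), $\|F_t-\bar V_S\|\le\eta\Sigma$. Since $\mathbb E_t\bar V_S=g_t$ and $\mathbb E_t\Sigma^2\le\varsigma(x_t)^2$, the first bound follows.

By Cauchy–Schwarz,
$$\|F_t\|^2\le(1+\eta^2)(\|\bar V_S\|^2+\Sigma^2)=\frac{1+\eta^2}h\sum_{l\in S}\|V_l\|^2,$$
and Jensen's inequality gives the second bound. Finally,
$$|F_{t,j}-V_{i,j}|\le\eta s_S(V^j)+|\bar V_{S,j}-V_{i,j}|,$$
and both $s_S(V^j)$ and $|\bar V_{S,j}-V_{i,j}|$ have second moment at most $\varsigma_j(x_t)^2$.

**Proof of (ii).** We follow the confinement scheme used by Blanchard et al. (2017). By (i), the vector $\bar F_t=\mathbb E_tF_t$ satisfies $\|\bar F_t-g_t\|\le\|g_t\|\sin\alpha$. Hence
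$$\langle\bar F_t,g_t\rangle\ge(1-\sin\alpha)\|g_t\|^2,\qquad\|\bar F_t\|\le2\|g_t\|.$$
Since $\cos\beta>\sin\alpha$, we also have $\langle x_t,\bar F_t\rangle\ge0$ when $\|x_t\|^2\ge H$.

*(Confinement.)* Let $\psi(a)=(a-H)_+^2$ and $X_t=\psi(\|x_t\|^2)$. We have $\psi(a+y)\le\psi(a)+y\psi'(a)+y^2$. Take $y=-2\gamma_t\langle x_t,F_t\rangle+\gamma_t^2\|F_t\|^2$. The term linear in $\gamma_t$ has nonpositive conditional mean. The moment bounds then give
$$\mathbb E_tX_{t+1}\le X_t+K\gamma_t^2(1+X_t)$$
with $K$ independent of $t$. By Robbins–Siegmund, $(x_t)$ is almost surely bounded.

*(Convergence.)* Fix an integer $B$, and stop the process when $\|x_t\|>B$. Let $Q_1,Q_2\ge0$ be compactly supported $C^2$ functions that agree with $Q$ and $\|\nabla Q\|^2$, respectively, on the ball of radius $B+1$. Before stopping, Taylor's formula gives
$$\mathbb E_tQ_1(x_{t+1})\le Q_1(x_t)-(1-\sin\alpha)\gamma_t\|g_t\|^2+K_B\gamma_t^2,$$
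$$\mathbb E_tQ_2(x_{t+1})\le Q_2(x_t)+K_B\gamma_t\|g_t\|^2+K_B\gamma_t^2.$$
Apply Robbins–Siegmund to the two stopped processes in turn. On the event that the process never stops, $\sum\gamma_t\|g_t\|^2<\infty$ and $\|g_t\|^2$ converges, almost surely. The limit is 0 because $\sum\gamma_t=\infty$. A union over $B$ finishes the proof. ∎

## C CarryClip: Slowdown

**Proof of Theorem 2.** Lemma 2 shows that the expected room is positive. Lemma 3 turns this into a drift bound at the scale $1/\sqrt n$, and Lemma 4 deduces that the carry is small.

In Lemmas 2 and 3, $n\ge4$, and $W_1,\dots,W_n$ are independent copies of the normalized sum of $b$ i.i.d. standardized variables with third absolute moment $\rho'$. We write $r=\mathbb E|W_i|^3\ge1$.

**Lemma 2.** *There are absolute constants $C_0\ge1$ and $c_0>0$ such that $b\ge C_0\rho'^2\phi$ implies $\mathbb ED(W)\ge c_0\eta$.*

*Proof.* By (8),
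$$r/\sqrt n\le r\sqrt\phi\le C_1\big(\sqrt\phi+C_0^{-1/2}\big)\le2C_1. \tag{9}$$
Define $\phi_0$ by $2C_1\sqrt{\phi_0}=22^{-3}$, and require $C_0\ge1/\phi_0$.

*(Case $\phi\le\phi_0$.)* Here $q=(r\sqrt\phi)^{1/3}\le1/22$. Since $\mathbb EM_3\le r^{1/3}$, (5) gives
$$\mathbb E\max_S|\bar W_S-\bar W|\le4q\sqrt\phi .$$
Hölder's inequality gives $\frac1n\sum_{i\notin S}W_i^2\le\phi^{1/3}M_3^2$. So for every $S$ of size $h$,
$$s_S(W)\ge\Big(\frac1n\sum_{i\in S}W_i^2\Big)^{1/2}-|\bar W_S|\ge M_2-\phi^{1/6}M_3-|\bar W|-|\bar W_S-\bar W|.$$
Cauchy–Schwarz and (6) give $\mathbb EM_2\ge(\mathbb EM_2^2)^2/\mathbb EM_2^3\ge1-q^3$. Also $\mathbb E|\bar W|\le n^{-1/2}\le q^3$. Hence $\mathbb E\min_Ss_S(W)\ge1-7q$. As $\sqrt\phi\le\eta$,
$$\mathbb ED(W)\ge\eta(1-7q)-4q\eta\ge\eta/2.$$

*(Case $\phi>\phi_0$.)* First let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and put $\delta=1/256$. The expected number of ordered pairs $i\ne l$ with $|Z_i-Z_l|\le\delta$ is at most $\delta n^2$. Also $\mathbb Es(Z)^2\le1$. By Markov's inequality, with probability at least $1/2$ there are at most $n^2/64$ such pairs and $s(Z)\le2$.

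Work on this event, and take $A$ with $|A|\ge h/2$. Since $n\ge4$ forces $h\ge3$, we have $|A|\ge\max(2,n/4)$. So at least $|A|(|A|-1)-n^2/64\ge|A|^2/4$ ordered pairs in $A$ are more than $\delta$ apart. Therefore
$$s_A(Z)^2=\frac1{2|A|^2}\sum_{i,l\in A}(Z_i-Z_l)^2\ge\frac{\delta^2}8 .$$
Lemma 1 gives $u(Z)-\ell(Z)\ge\eta\delta^2/48$ on this event, and $u\ge\ell$ always. By symmetry of $Z$,
$$\mathbb ED(Z)=\tfrac12\mathbb E[u(Z)-\ell(Z)]\ge c_1\eta,\qquad c_1=\delta^2/192 .$$

There is an absolute $\delta_0>0$ such that every law with mean 0 and variance 1 within Kolmogorov distance $\delta_0$ of $\mathcal N(0,1)$ is within $\mathcal W_2$-distance $c_1/6$ of it. Otherwise, a sequence of counterexamples would contradict the Wasserstein criterion of §A.

Now $\rho'/\sqrt b\le(C_0\phi_0)^{-1/2}$. By Berry–Esseen, the law of $W_i$ is this close to Gaussian once $C_0\ge9/(\phi_0\delta_0^2)$. Couple each $W_i$ optimally with $Z_i$, independently over $i$. By (4),
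$$\mathbb ED(W)\ge c_1\eta-3\eta\cdot c_1/6=c_1\eta/2 .$$
Both cases are covered by $c_0=c_1/2$. ∎

**Lemma 3.** *If $b\ge C_0\rho'^2\phi$, then for all $y\ge0$,*
$$\mathbb E\,(y-D(W))_+^3\le y^3+Cn^{-3/2}.$$

*Proof.* It suffices to find a random variable $X\le D(W)$ with
$$\mathbb EX\ge c/\sqrt n,\qquad\|X\|_{L^3}\le C/\sqrt n. \tag{10}$$
Indeed,
$$(y-X)_+^3\le y^3-3y^2X+3yX^2+|X|^3 .$$
This is clear for $X\le y$, and the right side is always nonnegative because $y^2-3yX+3X^2\ge0$. Under (10), its expectation is at most $y^3-3cy^2/\sqrt n+Cy/n+Cn^{-3/2}$. Maximizing the two middle terms over $y$ gives the claim.

*(Truncation.)* Put $a=c_0/5$. Choose an absolute $K\ge1/a$ with $3\sqrt{2C_1/K}\le a$, and let $\lambda=K/\sqrt\phi$. Let $W_i'$ be the projection of $W_i$ onto $[-\lambda,\lambda]$. Define
$$\Gamma=M_1(W-W'),\qquad\Psi=\min_{|S|=h}\Big[\bar W'_S-\bar W'+\eta\Big(\sqrt{s_S(W')^2+a^2}-a\Big)\Big].$$
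Then $D(W')-a\eta\le\Psi\le D(W')$. Truncation shrinks pairwise distances, so $s_S(W')\le s_S(W)$. Together with (5), this gives
$$D(W)\ge\Psi-\Gamma,\qquad\Psi\ge-4K\sqrt\phi. \tag{11}$$
We have $\mathbb E\Gamma\le1/\lambda\le a\sqrt\phi$. By (9), $\mathbb E(W_i-W_i')^2\le r/\lambda\le2C_1/K$. Lemma 2 and (4) therefore give $\mathbb E\Psi\ge(c_0-2a)\eta=3a\eta$.

*(Concentration.)* On $[-\lambda,\lambda]^n$, each partial derivative of $s_S^2$ is at most $4\lambda/h$ in absolute value. So $\Psi$, as a function of $W$, is $\ell^1$-Lipschitz with constant
$$\frac1n+\frac{2\eta\lambda}{ah}\le\frac{C\eta}{n\sqrt\phi}.$$
By (7) and (9), $\|\Psi-\mathbb E\Psi\|_{L^3}\le C\eta/\sqrt f$. Hence $\mathbb P(\Psi<2a\eta)\le Cf^{-3/2}$. Similarly, $\Gamma$ is $(1/n)$-Lipschitz, so $\|\Gamma-\mathbb E\Gamma\|_{L^3}\le C/\sqrt n$. Set
$$Y=|\Gamma-\mathbb E\Gamma|+(2a+4K)\sqrt\phi\;\mathbf 1\{\Psi<2a\eta\}.$$
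Then $\|Y\|_{L^3}\le C_2/\sqrt n$ for an absolute $C_2$, because $\sqrt\phi\,f^{-1/2}=n^{-1/2}$. By (11) and $\eta\ge\sqrt\phi$,
$$D(W)\ge a\sqrt\phi-Y .$$

*(Choice of $X$.)* If $a\sqrt f\ge2C_2$, then $X=2C_2/\sqrt n-Y$ lies below $D(W)$ and satisfies (10). Otherwise $f$ is bounded by an absolute constant. Since $n/(n-2f)\le2f+1$, we then have $1/n\le\eta^2\le f(2f+1)/n\le C/n$. In this case $X=D(W)$ satisfies (10), by Lemma 2, (4) with $v'=0$, (6) and (9). ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, $\zeta:=\theta\sup_t\|e_t\|_{L^2}\le C\varepsilon$.*

*Proof.* Fix $j$, and put $P_t=(e_{t,j})_+$ and $y=(1-\theta)P_t$. By (2),
$$P_{t+1}=\big((1-\theta)e_{t,j}-D(V^j)\big)_+\le(y-D(V^j))_+ .$$
Condition on the past. If $\sigma_j(x_t)=0$, then $P_{t+1}\le y$. Otherwise $D(V^j)=\sigma_j(x_t)b^{-1/2}D(W)$, with $W$ as above and $\rho'=\tau_j(x_t)^3/\sigma_j(x_t)^3$.

If $b\ge C_0\rho'^2\phi$, Lemma 3 and rescaling give
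$$\mathbb E_tP_{t+1}^3\le(1-\theta)P_t^3+C\sigma_j^3(nb)^{-3/2}.$$

If $b<C_0\rho'^2\phi$, then $\chi=1$, and (8) gives $r\le C\rho'/\sqrt b$. By (5), $-D(W)\le4\phi^{2/3}M_3(W)$. The negative part of $D(V^j)$ thus has conditional $L^3$ norm at most
$$4\phi^{2/3}\sigma_j(x_t)b^{-1/2}r^{1/3}\le\nu:=C\tau_j(\phi/b)^{2/3}.$$
By Minkowski's inequality and convexity of the cube,
$$\mathbb E_tP_{t+1}^3\le\big((1-\theta)P_t+\nu\big)^3\le(1-\theta)P_t^3+\nu^3/\theta^2 .$$

In all cases,
$$\mathbb EP_{t+1}^3\le(1-\theta)\mathbb EP_t^3+C\sigma_j^3(nb)^{-3/2}+\chi\nu^3/\theta^2 .$$
Since $P_0=0$, we obtain $\theta^3\mathbb EP_t^3\le C\theta^2\sigma_j^3(nb)^{-3/2}+\chi\nu^3$. The same argument with $-V^j$ bounds the negative part of $e_{t,j}$. Therefore
$$\theta\|e_{t,j}\|_{L^2}\le C\Big(\frac{\sigma_j\theta^{2/3}}{\sqrt{nb}}+\chi\tau_j(\phi/b)^{2/3}\Big).$$
Square and sum over $j$. ∎

Now let $z_t=x_t-\gamma e_t$. Then $z_0=x_0$, and (2) gives
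$$z_{t+1}=z_t-\gamma(\bar V_t-\theta e_t). \tag{12}$$

**Proof of (i).** We have $\|\nabla Q(z_t)-g_t\|\le\theta\|e_t\|$ and $\mathbb E_t\|\bar V_t-g_t\|^2\le\sigma^2/(nb)$. Smoothness and (12) yield
$$
\begin{aligned}
\mathbb E_tQ(z_{t+1})\le Q(z_t)&-\gamma\big(\|g_t\|^2-2\theta\|e_t\|\|g_t\|-\theta^2\|e_t\|^2\big)\\
&+\frac{\gamma\theta}2\Big((\|g_t\|+\theta\|e_t\|)^2+\frac{\sigma^2}{nb}\Big).
\end{aligned}
$$
Let $R^2=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$. Take expectations, sum over $t$ and apply Cauchy–Schwarz:
$$(1-\theta/2)R^2\le\frac\Delta{\gamma T}+\frac{\theta\sigma^2}{2nb}+(2+\theta)\zeta R+(1+\theta/2)\zeta^2 .$$
Since $\theta\le1/2$, this gives $R^2\le R_{\rm avg}^2+4\zeta R+2\zeta^2$, so $R\le R_{\rm avg}+5\zeta$. Lemma 4 proves the first claim. The second follows from $R_{\rm avg}\ge\sigma\sqrt{\theta/(2nb)}$.

**Proof of (ii).** Let $\bar V_t(x)$ be the mean gradient at $x$ of the $nb$ samples of step $t$, and let $d_t=z_t-y_t$. By (12),
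$$d_{t+1}=\big[d_t-\gamma(\bar V_t(z_t)-\bar V_t(y_t))\big]-\gamma\big(\bar V_t(x_t)-\bar V_t(z_t)\big)+\gamma\theta e_t .$$
The bracket has second moment at most
$$(1-2\gamma\mu+\gamma^2L^2)\,\mathbb E\|d_t\|^2\le(1-\gamma\mu)\,\mathbb E\|d_t\|^2 .$$
Each other term has $L^2$ norm at most $\gamma\zeta$. So $\|d_{t+1}\|_{L^2}\le(1-\gamma\mu/2)\|d_t\|_{L^2}+2\gamma\zeta$. As $d_0=0$,
$$\|x_t-y_t\|_{L^2}\le4\zeta/\mu+\zeta/L\le5\zeta/\mu. \tag{13}$$

It remains to bound $a_t=\mathbb E\|y_t-x^*\|^2$ from below. For every $y$, we have $\|y-\gamma\nabla Q(y)-x^*\|\ge(1-\theta)\|y-x^*\|$. The mean-square Lipschitz condition gives
$$\mathbb E\|G(y,\xi)-\nabla Q(y)\|^2\ge\sigma_*^2/2-L^2\|y-x^*\|^2 .$$
Hence $a_{t+1}\ge(1-2\theta)a_t+\gamma^2\sigma_*^2/(2nb)$. For $t\ge1/\theta$,
$$a_t\ge\frac{(1-e^{-2})\gamma^2\sigma_*^2}{4\theta nb}\ge\frac{\theta\sigma_*^2}{5L^2nb}.$$
Divide (13) by $\sqrt{a_t}$, and apply the triangle inequality and Lemma 4. ∎

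## D Lower Bounds

**Proof of Theorem 3.** Let $v_i$ be the mean of the $b$ samples of worker $i$ at step $t$, so that $V_i=x_t-v_i$. Put $\Phi_t=x_t-F_t$. Then $x^*=\mathbb E\xi$, and
$$x_{t+1}=(1-\gamma_t)x_t+\gamma_t\Phi_t,\qquad|\Phi_t-\bar v_S|\le k\eta s_S(v)\quad\text{for all }|S|=h. \tag{14}$$
In particular, $\Phi_t=0$ whenever at most $f$ of the $v_i$ are nonzero.

**Proof of (i).** Take $\xi\sim\mathrm{Bernoulli}(p)$ with $p=f/(30knb)$. Then $\tau^3=p(1-p)(p^2+(1-p)^2)\le p(1-p)^2$. So $\tau^3\le p$ and $\rho^2\le1/p$, which gives $b\ge\rho^2f/(30kn)$.

Since $v_i\ge0$, (14) gives
$$\Phi_t\le\Big(\frac1h+\frac{k\eta}{\sqrt h}\Big)\sum_iv_i\,\mathbf 1\{\text{at least } f \text{ of the } v_l,\ l\ne i,\text{ are nonzero}\}.$$
The $i$-th indicator is independent of $v_i$. Its mean is at most
$$\binom{n-1}f(bp)^f\le(enbp/f)^f\le(10k)^{-f}.$$
Also $n/h\le2$ and $n\eta/\sqrt h\le\sqrt{2f(2f+1)}\le3f$. Thus
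$$\mathbb E_t\Phi_t\le5kf(10k)^{-f}p\le p/2 .$$
By induction, $\mathbb Ex_t\le p/2$. Since $x^*=p$, the gap is at least $p/2\ge\tau p^{2/3}/2$.

**Proof of (ii).** By equivariance, $\Phi_t=\Phi(v)$ for a fixed equivariant function $\Phi$. For Bernoulli samples, $\Pi(p)=\mathbb E\Phi(v)$ is a polynomial in $p$, and $\mathbb Ex_t\to\Pi(p)$. By the remark after (14), $\Pi(p)=O(p^{f+1})$ near 0. So $\Pi(p)-p$ is a nonzero polynomial and has finitely many roots.

For Gaussian samples, $\omega=\Phi(v)-\bar v$ depends only on the residuals $v_i-\bar v$. It is therefore independent of $\bar v$. For a fixed $S$, (14) gives
$$|\omega|\ge\big(|\bar v_S-\bar v|-k\eta s_S(v)\big)_+ .$$
The right side is positively homogeneous and is positive on a nonempty open set. Hence $\mathbb E\omega^2\ge c'/b$, where $c'=c'(n,f,k)>0$. The linear recursion in (14) now gives
$$\lim_{t\to\infty}\mathbb E(x_t-x^*)^2=(\mathbb E\omega)^2+\frac\gamma{2-\gamma}\Big(\frac1{nb}+\operatorname{Var}\omega\Big)\ge\frac\gamma{2-\gamma}\cdot\frac{1+nc'}{nb}.$$
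For averaging, the limit is $\frac\gamma{2-\gamma}\cdot\frac1{nb}$. The stationary slowdown is thus at most $(1+nc')^{-1/2}<1$. ∎
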